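\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Rl}{R_{\mathrm{lin}}}
\newcommand{\rL}{\mathsf{L}}

\begin{document}
\title{Time-Shared Linear Encoders Are Optimal up to a Constant Factor for
Symmetric Information Bottleneck Problems over Abelian Groups of Bounded Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be uniform on a finite abelian group $G$ with $qG=0$, such as $\Z_q^n$,
and let $Y$ be the output of a channel that is symmetric under translations of
$G$. An example is $Y=X+N$ with a completely arbitrary noise law. We prove that
the quotients of $G$ determine the whole Information Bottleneck curve up to a
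factor $K_q$ that depends only on $q$: whatever a stochastic encoder achieves at
rate $C$, a time-shared linear encoder achieves at rate $K_qC$. The linear
encoder can be read off from the given one without knowing the channel. We also
obtain a dimension-free information combining inequality for arbitrary pairs of
such channels. The factor must grow at least like $\log q$. The proof uses the
entropic polynomial Freiman--Ruzsa theorem and gives no numerical value for $K_q$.
\end{abstract}

\section{Introduction}

Fix the joint law of two finitely valued random variables $(X,Y)$. An encoder is
a finitely valued $W$ for which $Y\to X\to W$ is a Markov chain. The Information
Bottleneck (IB) function \cite{Tishby,WW} is
\begin{equation}\label{eq:IB}
R(C)=\sup\{I(Y;W):\ I(X;W)\le C\}.
\end{equation}
It is the optimal tradeoff in remote source coding under logarithmic loss, and
the optimal exponent in testing against independence at communication rate $C$
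\cite{AC}.

We are interested in a uniform $X$ on an abelian group, and in channels that
respect its translations. The model to keep in mind is the modulo-additive
channel $Y=X+N$ on $\Z_q^n$, where the coordinates of $N$ may depend on each
other in any way. The simplest encoders for this model are linear: they keep a
syndrome of $X$ and discard the rest. How much better can a general encoder be?

Problem \eqref{eq:IB} has been solved for only a few such channels. Mrs. Gerber's
Lemma \cite{WZ} settles memoryless binary symmetric noise, and \cite{SSZ} covers
binary-input symmetric channels. The Hamming channel is treated in
\cite{Wits,WW,GP}. Dikshtein and Shamai \cite{DS} studied nonbinary
input-symmetric channels. They showed that a modulo-additive test channel is
optimal at the rates selected by the Lagrangian of \cite{WW}. As they point out,
this is not yet an explicit solution, since a nonconvex optimization over all
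laws on the group remains. Linear encoders are exactly optimal when the channel
reveals a random quotient of $X$. This is an entropic form of the
Brascamp--Lieb inequality for finite abelian groups \cite{Christ}. Already for
the binary symmetric channel they are not optimal.

Several related results compare a noise with subgroups. Jog and Anantharam
\cite{JA} found the least entropy of a sum of independent variables of given
entropies in an abelian group of order $2^n$. Their bound is attained by noises
that are structured along subgroups, and it does not improve when the noise has
no such structure. Samorodnitsky \cite{Sam} dominated memoryless binary symmetric
noise by a random coordinate projection. His proof uses the product structure of
the noise. For general laws, Gowers, Green, Manners and Tao \cite{GGMT1,GGMT2}
proved the polynomial Freiman--Ruzsa (PFR) theorem: if adding two independent
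variables barely increases entropy, then both are close to a subgroup. Cohen and
Zakharov \cite{CZ} and Park \cite{Park} extended this to moderate doubling in
$\F_2^n$. Their estimates are relative to the entropies of the variables. The IB
problem needs estimates relative to the distances from uniformity, which can be
far smaller than the entropies and far from each other.

In this work we show that, for uniform input and groups with $qG=0$, a general
encoder gains at most a constant factor in rate over time-shared linear encoders.
The factor depends only on $q$, and not on the dimension, the channel or the rate
(Theorem~\ref{th:main}). One linear encoder replaces a given encoder for all
symmetric channels at once (Theorem~\ref{th:universal}). Both results rest on a
nonbinary information combining inequality (Theorem~\ref{th:combining}). We know
of no published bound of this kind for arbitrary noise, even for $q=2$ and for
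the slope of $R$ at the origin.

\section{Notations and Basic Properties}

The integer $q\ge2$ is fixed. A \emph{group} is a finite abelian group $G$ with
$qG=0$. Logarithms are natural. For a subgroup $L\le G$ we put
$\ell(L)=\log[G:L]$, and $U_L$ is uniform on $L$.

A \emph{noise} on $G$ is a $G$-valued random variable $V$ together with finitely
valued side information $T$. A \emph{law} is a noise without side information.
The \emph{deficiency} of $V$ is
\[
D(V)=\log|G|-H(V|T).
\]
We identify two noises if their conditional laws given the side information have
the same distribution up to translation. In the noises $V\pm Z$, the power $V^n$
on $G^n$ and the $k$-fold sum $V^{*k}$, the operands are independent copies and
all side information is kept. Thus $V+V=V^{*2}$. Data processing gives
$D(V+Z)\le\min\{D(V),D(Z)\}$ and the Kaimanovich--Vershik inequality \cite{KV}
\begin{equation}\label{eq:KV}
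D(V+Z)-D(V+Z+Z')\le D(V)-D(V+Z').
\end{equation}

The \emph{quotient} $V/L$ is the noise $V\bmod L$ on $G/L$, with side information
$T$. The \emph{fiber} $V_L$ is the noise on $L$ obtained by adding $V\bmod L$ to
the side information and translating into $L$. We have $(V_L)_{L'}=V_{L'}$ for
$L'\le L$, and $D(V+U_L)=D(V/L)$. The chain rule reads
\begin{equation}\label{eq:chain}
D(V)=D(V/L)+D(V_L).
\end{equation}
Let $S$ be the sum of independent noises $V_1,\dots,V_k$, with joint side
information $T$. Then $S/L=\sum_iV_i/L$, and the definition of mutual information
gives the fibring identity of \cite{GGMT1,GGMT2}:
\begin{equation}\label{eq:fibring}
D(S_L)=D\Big(\sum_i(V_i)_L\Big)-I\big(S;(V_i\bmod L)_i\,\big|\,S\bmod L,\,T\big).
\end{equation}
Given a chain $G=L_0>L_1>\dots>L_r=0$, put $n_j=\log[L_{j-1}:L_j]$ and
$V^{(j)}=V_{L_{j-1}}/L_j$. Iterating \eqref{eq:chain} and \eqref{eq:fibring}
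yields
\begin{equation}\label{eq:tail}
D\big((V+Z)_{L_k}\big)\le\sum_{j>k}D\big(V^{(j)}+Z^{(j)}\big),\qquad 0\le k\le r.
\end{equation}

The next definition follows the Harder--Narasimhan construction \cite{HN}.

\begin{definition}
The \emph{slope} of $V$ is $\mu(V)=\max_{L\ne G}D(V/L)/\ell(L)$, and is $0$ if $G$
is trivial. A \emph{chain of $V$} is obtained from $L_0=G$ by choosing, until the
zero subgroup is reached, a subgroup $L_j<L_{j-1}$ that attains
$b_j=\mu(V_{L_{j-1}})$. The \emph{profile} $b_V(t)$ equals $b_j$ for
$\ell(L_{j-1})\le t<\ell(L_j)$, and $0$ for $t\ge\log|G|$. Finally,
$\Gamma_V(C)=\int_0^Cb_V(t)\,dt$.
\end{definition}

\begin{proposition}\label{pr:profile}
For a chain of $V$, we have $1\ge b_1\ge\dots\ge b_r\ge0$, $D(V^{(j)})=n_jb_j$ and
$\mu(V^{(j)})=b_j$. Every subgroup satisfies $D(V/L)\le\Gamma_V(\ell(L))$, with
equality for $L=L_j$. Also $\mu(V/L)\le\mu(V)$ and $\mu(V^n)\le\mu(V)$.
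\end{proposition}

The proof is in Appendix~\ref{ap:basic}. It follows that $\Gamma_V$ is the least
concave nondecreasing majorant of the points $(\ell(L),D(V/L))$. In particular,
the profile does not depend on the chain, and $\Gamma_V(C)\le\mu(V)C$.

\section{The Symmetric Information Bottleneck}

From now on $X$ is uniform on $G$.

\begin{definition}
A channel $P_{Y|X}$ with finite output alphabet is \emph{$G$-symmetric} if for
each $g\in G$ there is a permutation $\pi_g$ of the outputs with
$P(\pi_gy\,|\,x+g)=P(y|x)$ for all $x,y$.
\end{definition}

In the language of \cite{WW,DS}, the input symmetry group contains the
translations. Every additive channel $Y=X+N$ is $G$-symmetric.

\begin{definition}
A \emph{time-shared linear encoder} is $W=(\rL,X\bmod\rL)$, where $\rL$ is a
random subgroup independent of $(X,Y)$. Its rate is $I(X;W)=\E\,\ell(\rL)$. We
write $\Rl(C)$ for \eqref{eq:IB} restricted to these encoders.
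\end{definition}

\begin{proposition}\label{pr:dictionary}
Let the channel be $G$-symmetric and let $W$ be an encoder. Let $V$ be the noise
$-X$ with side information $Y$, and let $Z$ be the noise $X$ with side information
$W$. Then
\[
I(X;W)=D(Z),\qquad I(Y;W)=D(V+Z),\qquad I(Y;X\bmod L)=D(V/L),\qquad \Rl=\Gamma_V.
\]
\end{proposition}

This is also proved in Appendix~\ref{ap:basic}. For an additive channel,
$I(Y;X\bmod L)=\ell(L)-H(N\bmod L)$. So $\Rl$ is an explicit polygon, determined
by the entropies of the linear images of $N$. We can now state the main result.

\begin{theorem}\label{th:main}
For each $q\ge2$ there is a constant $K_q$ with the following property. For every
finite abelian group $G$ with $qG=0$, every $G$-symmetric channel with uniform
input, and every $C\ge0$,
\[
\Rl(C)\le R(C)\le\Rl(K_qC)\le K_q\Rl(C).
\]
\end{theorem}

The linear encoder need not be tuned to the channel.

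\begin{theorem}\label{th:universal}
Let $X$ be uniform on a group $G$ with $qG=0$, and let $P_{W|X}$ be any encoder.
There is a random subgroup $\rL$, whose law depends only on $P_{W|X}$, such that
$\E\,\ell(\rL)\le K_qI(X;W)$ and
\[
I(Y;W)\le I(Y;X\bmod\rL\mid\rL)\qquad\text{for every $G$-symmetric channel.}
\]
Explicitly, let $(L_j,b_j)$ be a chain of the noise $X$ with side information $W$.
Then $\rL$ takes values in this chain, and it is contained in $L_j$ with
probability $\min\{1,K_qb_j\}$ for $1\le j\le r$.
\end{theorem}

Both theorems are proved in Appendix~\ref{ap:theorems}. Letting $C\to0$ in
Theorem~\ref{th:main} determines the strong data processing constant up to the
same factor.

\begin{corollary}\label{co:sdpi}
In the setting of Theorem~\ref{th:main}, with $G\neq0$, let
$\mu=\max_{L\ne G}I(Y;X\bmod L)/\ell(L)$. Then
\[
\mu\le\sup_W\frac{I(Y;W)}{I(X;W)}\le K_q\,\mu .
\]
\end{corollary}

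A linear encoder can be applied at both ends of an additive channel. Hence the
multi-letter problem in which both terminals compress \cite{PPM} is also solved
up to a constant factor.

\begin{corollary}\label{co:double}
Let $(X_i,Y_i)$ be i.i.d. copies of $(X,X+N)$, with $X$ uniform on $G$ and
$qG=0$. Put
\[
R_2(C)=\limsup_{k\to\infty}\frac1k\max_{f,g}
I\big(f(X_1,\dots,X_k);g(Y_1,\dots,Y_k)\big),
\]
where $f$ and $g$ take at most $e^{kC}$ values each. Then
$\Rl(C)\le R_2(C)\le\Rl(K_qC)$.
\end{corollary}

\subsection{Irreducible Noise}

When the noise has enough symmetry, its entropy alone determines the curve up to
a constant factor.

\begin{corollary}\label{co:irreducible}
Let $p$ be prime, let $X$ be uniform on $G=\F_p^n$, and let $Y=X+N$. Suppose that
the law of $N$ is invariant under a group of linear maps that acts irreducibly on
$G$. Put $\rho=1-H(N)/\log|G|$. Then
\[
\rho\,C\le R(C)\le K_p\,\rho\,C\qquad\text{for }0\le C\le\log|G|.
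\]
\end{corollary}

Corollaries~\ref{co:double} and~\ref{co:irreducible} are proved in
Appendix~\ref{ap:theorems}.

\subsection{Examples}

\subsubsection{Rank-metric noise}
Let $G$ be the space of $m\times m$ matrices over $\F_p$, and let $N$ be a uniform
matrix of rank $r$. Left and right multiplication by invertible matrices acts
irreducibly. Corollary~\ref{co:irreducible} applies with
$\rho=((m-r)^2+O(1))/m^2$.

\subsubsection{Weak channels}
Let $G=\Z_q$ with $q\ge3$, and let $N_\epsilon$ have law
$\frac1q(1+2\epsilon\cos(2\pi x/q))$. Then $D(N_\epsilon)\sim\epsilon^2$ as
$\epsilon\to0$, and $N_\epsilon\bmod L$ is uniform for every $L\ne0$. So the
channel $Y=X+N_\epsilon$ has $\mu\sim\epsilon^2/\log q$. The encoder $W=X+N_\beta$
has $I(X;W)=D(N_\beta)$ and $I(Y;W)=D(N_{\epsilon\beta})$. Their ratio
$I(Y;W)/I(X;W)$ tends to $\epsilon^2$ as $\beta\to0$. Corollary~\ref{co:sdpi}
therefore forces
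\[
K_q\ge\log q .
\]
For $q=2$, the same computation with the laws $(1\pm\epsilon)/2$ gives
$K_2\ge2\log2$. Thus some loss is unavoidable, and the bound on the exponent of
$G$ cannot be dropped.

\section{Symmetric Information Combining}

Suppose that two independent uniform symbols are observed through $G$-symmetric
channels. If $V$ and $Z$ are the associated noises, the information obtained about
the sum of the symbols is $D(V+Z)$. For $G=\Z_2$ it is at most a constant times
the product of the two capacities \cite{SSZ}. The natural extension,
$D(V+Z)\le K D(V)D(Z)/\log|G|$, is false in large groups, because both channels
may reveal the same small quotient. It becomes true when capacities are replaced
by profiles.

\begin{theorem}\label{th:combining}
For any two noises $V,Z$ on a finite abelian group $G$ with $qG=0$,
\[
D(V+Z)\le\int_0^{\log|G|}b_V(t)\,\min\{1,K_qb_Z(t)\}\,dt
\le K_q\int_0^{\log|G|}b_V(t)\,b_Z(t)\,dt .
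\]
\end{theorem}

In particular, the product bound does hold as soon as one of the two profiles is
constant on $[0,\log|G|)$. All three theorems are deduced from the following
inequality.

\begin{proposition}\label{pr:key}
There is a constant $K_q\ge1$ such that $D(V+Z)\le\Gamma_V(K_qD(Z))$ for all
noises $V,Z$ on all groups with $qG=0$.
\end{proposition}

Its proof, in Appendix~\ref{ap:key}, has two ingredients. The first holds in every
finite abelian group.

\begin{lemma}\label{le:doubling}
Let $Z_1,Z_2$ be independent copies of a law $Z$, and let $Z_s$ be the law of
$Z_1$ given $Z_1-Z_2=s$. For every noise $V$,
\[
\E_s\big[D(V+Z_s)+D(V+Z_s+Z_s)\big]\ge2D(V+Z),
\]
where $s$ is distributed as $Z_1-Z_2$.
\end{lemma}

Passing from $Z$ to $Z_s$ amounts to using the encoder twice, as in the plus step
of polarization \cite{Arikan}. Lemma~\ref{le:doubling} says that this doubles the
relevant information, except for a loss no larger than the relevance of the
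noisier encoder $Z_s+Z_s$. The proof, in Appendix~\ref{ap:doubling}, adapts the
conditionally independent trials behind the entropic Balog--Szemer\'edi--Gowers
lemma \cite{Tao}. The second ingredient shows that the noisier encoder is cheap.

\begin{lemma}\label{le:decay}
For each $\epsilon>0$ there is $\delta_0\in(0,1]$, depending only on $\epsilon$
and $q$, such that $\mu(V)\le\delta_0$ implies $D(V+V)\le\epsilon D(V)$.
\end{lemma}

This is proved in Appendix~\ref{ap:decay}, and it is the only place where $qG=0$
is used. To combine the two lemmas, we charge an encoder a concave function of its
profile. An encoder with a small positive value in its profile can then be
improved by doubling. An encoder with no such value is no better than a linear
one. A first pass turns Lemma~\ref{le:decay} into a power saving. In a second pass
the power saving makes the losses summable over all scales, which is why no
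logarithmic factor appears.

\section{Outlook}

The best value of $K_q$ is open. Lemma~\ref{le:decay} is proved by a limiting
argument, and we have not extracted a bound from it. The examples leave room for
$K_q=O(\log q)$. For $G=\F_2^n$, one may ask whether Theorem~\ref{th:combining}
holds with the integrand $1-h(h^{-1}(1-b_V)*h^{-1}(1-b_Z))$. Here $h$ is the binary
entropy in bits and $*$ is binary convolution. This would extend Mrs. Gerber's
Lemma exactly to arbitrary noise. Finally, our linear encoders use time sharing,
so their rate is controlled on average. We do not know whether a quantizer with
$k$ output bits can always be matched by a single linear map with $O(k)$ output
bits.

\appendices

\section{Proofs of Propositions~\ref{pr:profile} and~\ref{pr:dictionary}}
\label{ap:basic}

\emph{Proposition~\ref{pr:profile}.}
A quotient of $V/L$ is a quotient of $V$, so $\mu(V/L)\le\mu(V)$. By construction
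$D(V^{(j)})=n_jb_j$, and hence $\mu(V^{(j)})=b_j$. Moreover,
\[
n_jb_j+n_{j+1}b_{j+1}=D(V_{L_{j-1}}/L_{j+1})\le(n_j+n_{j+1})b_j,
\]
so $b_{j+1}\le b_j$. The equality $D(V/L_j)=\Gamma_V(\ell(L_j))$ is the chain
rule.

Now take any chain and any $L\le G$. Each $(U_L)^{(j)}$ is uniform on a subgroup
of $L_{j-1}/L_j$. Let $m_j\le n_j$ be the logarithm of its index. By
\eqref{eq:chain}, $\sum_jm_j=\ell(L)$. By \eqref{eq:tail},
\[
D(V/L)=D(V+U_L)\le\sum_j\mu(V^{(j)})\,m_j .
\]
For a chain of $V$, the right side is at most $\Gamma_V(\ell(L))$, because the
$b_j$ are nonincreasing. The same inequality for $V^n$ and the chain
$G^n>G^{n-1}>\dots>0$ gives $\mu(V^n)\le\mu(V)$.

\emph{Proposition~\ref{pr:dictionary}.}
The first and third identities are immediate. For a law $Z'$ on $G$, let
$\Psi(Z')$ be the relative entropy of the channel output under input $Z'$ with
respect to $P_Y$. Each $\pi_g$ preserves $P_Y$, so $\Psi$ is invariant under
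translations. Take $Z'$ independent of $(X,Y)$. Given $X-Z'=g$, the input $X$ has
the law of $g+Z'$. Hence $\Psi(Z')=I(X-Z';Y)=D(V+Z')$. Averaging over the
conditional laws of $X$ given $W$ gives $I(Y;W)=D(V+Z)$. Finally, a time-shared
linear encoder has relevance $\E D(V/\rL)$, so $\Rl=\Gamma_V$ by
Proposition~\ref{pr:profile}.

\section{Proof of Lemma~\ref{le:doubling}}\label{ap:doubling}

By conditioning on its side information, we may assume that $V$ is a law. Let
$S=Z_1-Z_2$, and let $(Z_1',Z_2')$ be a conditionally independent copy of
$(Z_1,Z_2)$ given $S$. Take $V$ independent of all of these. Then $Z_1'$ and $Z_2'$
are independent, and $Z_1+Z_2'=Z_1'+Z_2$. Therefore
\begin{align*}
H(V+Z_1)-H(V+Z_1|S)&=I(V+Z_1;S)=I(V+Z_1;Z_1',Z_2')\\
&\ge I(V+Z_1;Z_1'\,|\,Z_2')=I(V+Z_1,Z_2';Z_1')\\
&\ge I(V+Z_1+Z_2';Z_1')\\
&=H(V+Z_1+Z_2')-H(V+Z_2\,|\,Z_1')\\
&\ge H(V+Z_1+Z_1'\,|\,S)-H(V+Z_2).
\end{align*}
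The last line uses $Z_2'=Z_1'-S$ and the fact that conditioning reduces entropy.
Given $S=s$, the variables $Z_1$ and $Z_1'$ are independent with law $Z_s$.
Rearranging proves the lemma.

\section{Proof of Lemma~\ref{le:decay}}\label{ap:decay}

The Ruzsa distance between two laws is
$d[A;B]=H(A'-B')-\frac12H(A)-\frac12H(B)$, where $A',B'$ are independent copies of
$A,B$. We use two known results.

\begin{itemize}
\item \emph{Entropic PFR} \cite[Th.~1.3]{GGMT2}. There is an absolute constant
$C_0$ such that, for any two laws $A,B$ on a group with $qG=0$, some subgroup $L$
satisfies $d[A;U_L]\le C_0q^3d[A;B]$.
\item \emph{Entropic Balog--Szemer\'edi--Gowers} \cite[Lemma~A.2]{GGMT1}. For
jointly distributed $A,B$ in an abelian group,
\begin{equation}\label{eq:BSG}
\E_z\,d\big[(A|A+B=z);(B|A+B=z)\big]\le3I(A;B)+2H(A+B)-H(A)-H(B).
\end{equation}
The right side equals $I(A;B)+I(A;A+B)+I(B;A+B)$.
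\end{itemize}

The array in Step~3 below is the endgame of \cite{GGMT2}. Working with an extremal
ratio, and regularizing by a variational choice of subgroup, parallel the arguments
of \cite{CZ,Park} for laws of small entropy.

Put
\[
\Theta(V)=D(V+V)+D(V-V)+D(V^{*q})\le3D(V),\qquad
\theta=\lim_{\delta\downarrow0}\ \sup\frac{\Theta(V)}{D(V)}.
\]
The supremum is over all groups and all noises with $D(V)>0$ and
$\mu(V)\le\delta$. It suffices to prove $\theta=0$. Suppose that $\theta>0$, and
fix $m=2^k$ with
\begin{equation}\label{eq:choice}
q^3(1-\theta/6)^k\le\tfrac12 .
\end{equation}
Let $\Delta(V)=\theta D(V)-\Theta(V)$. Then $\Delta(V^n)=n\Delta(V)$. Applying
\eqref{eq:chain} and \eqref{eq:fibring} to the three sums in $\Theta$ gives
\begin{equation}\label{eq:defect}
\Delta(V)\ge\Delta(V/L)+\Delta(V_L)+I_L(V),
\end{equation}
where $I_L(V)\ge0$ is the mutual information in \eqref{eq:fibring} for $q$
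independent copies of $V$.

Take a sequence of noises $V$ with $\mu(V)\to0$ and $\Theta(V)/D(V)\to\theta$, and
put $\sigma=D(V)$. Asymptotic notation refers to this sequence, with $q$, $\theta$
and $m$ fixed. By the definition of $\theta$, any sequence of noises $Q$ satisfies
\begin{equation}\label{eq:lower}
\mu(Q)\to0\ \text{ and }\ D(Q)=O(\sigma)
\quad\Longrightarrow\quad\Delta(Q)\ge-o(\sigma).
\end{equation}

\emph{Derived noises.}
An $n\times r$ integer matrix $M$ with an integer left inverse embeds $G^r$ in
$G^n$. Let $V^M=(V^n)_{MG^r}$, viewed as a noise on $G^r$. Then $D(V^M)\le nD(V)$.
For $L\le G$ we have $(V_L)^M=(V^M)_{L^r}$, since both sides equal $(V^n)_{ML^r}$.

Let $M_t$ be the column vector in which each of $0,1,\dots,q-1$ occurs $t$ times,
and put $Z^{[t]}=V^{M_t}$. This noise has a useful description. Let $X$ be uniform
on $G$. Let $\mathbf W_t$ consist of the observations $aX+V_{a,i}$, for $a\in\Z_q$
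and $1\le i\le t$, together with the side information of the independent copies
$V_{a,i}$. The observations reveal the coset of $(V_{a,i})$ modulo $M_tG$, and an
independent uniform representative of that coset. So $Z^{[t]}$ is the noise $-X$
with side information $\mathbf W_t$. Replacing $X$ by $-X$ only permutes the
observations. Hence $Z^{[t]}=-Z^{[t]}$, and $Z^{[t]}$ is also the noise $X$ with
side information $\mathbf W_t$.

Put $Z=Z^{[m]}$ and $\Sigma=\{x\in G^q:\sum_jx_j=0\}$. The quotient $Z^q/\Sigma$
is $Z^{*q}$. The fiber $Z^\circ=(Z^q)_\Sigma$ has the form $V^{M'}$ for a fixed
$q^2m\times(q-1)$ matrix $M'$ with an integer left inverse.

\emph{Step 1: we may assume that $\mu(V)$, $\mu(Z)$ and $\mu(Z^\circ)$ all tend to
zero.}
Let $\lambda=\sqrt{\mu(V)}$, and choose $L\le G$ to minimize
\[
D(V_L)+D\big((V_L)^{M_m}\big)+D\big((V_L)^{M'}\big)+\lambda\,\ell(L).
\]
Comparison with $L=G$ gives $\lambda\ell(L)=O(\sigma)$. Hence
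$D(V/L)\le\lambda^2\ell(L)=o(\sigma)$. It follows that $D(V_L)=\sigma-o(\sigma)$
and, by \eqref{eq:fibring}, that
\[
\Theta(V_L)\ge\Theta(V)-\Theta(V/L)\ge\theta\sigma-o(\sigma).
\]

Let $Q$ be one of the three noises in the minimized expression. It lives on $L^r$
for some $r\le q$. Given $\Lambda\le L^r$, let $L'$ be the set of $x\in L$ with
$xe_i\in\Lambda$ for every coordinate vector $e_i$. Then $(L')^r\le\Lambda$. Also
$[L:L']\le[L^r:\Lambda]^r$, because $L'$ is the kernel of a homomorphism
$L\to(L^r/\Lambda)^r$. None of the three deficiencies increases when $L$ is
replaced by $L'$. Minimality of $L$ therefore gives
\[
D(Q/\Lambda)\le D(Q)-D\big(Q_{(L')^r}\big)\le\lambda\log[L:L']
\le q\lambda\log[L^r:\Lambda].
\]
So $\mu(Q)\le q\lambda\to0$. We replace $(G,V)$ by $(L,V_L)$, and again write
$\sigma=D(V)$. The three slopes now tend to zero, and $\Delta(V)\le o(\sigma)$.

\emph{Step 2: $D(Z)$ is much smaller than $m\sigma$.}
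Let $t\le m$. Apply \eqref{eq:defect} to $V^{qt}$ and the subgroup $M_tG$. The
quotient has slope at most $\mu(V)$, so \eqref{eq:lower} applies to it. We get
\begin{equation}\label{eq:tight}
\Delta(Z^{[t]})\le o(\sigma).
\end{equation}
Since $Z^{[t]}=-Z^{[t]}$, we have $\Theta(Z^{[t]})\le3D(Z^{[t]}-Z^{[t]})$. The
noise $Z^{[2t]}$ is the fiber of $(Z^{[t]})^2$ on the diagonal of $G^2$. The
corresponding quotient is $Z^{[t]}-Z^{[t]}$. By \eqref{eq:chain} and
\eqref{eq:tight},
\[
D(Z^{[2t]})=2D(Z^{[t]})-D(Z^{[t]}-Z^{[t]})\le(2-\theta/3)\,D(Z^{[t]})+o(\sigma).
\]
Starting from $D(Z^{[1]})\le q\sigma$ and using \eqref{eq:choice}, we obtain
\begin{equation}\label{eq:sublinear}
q^2D(Z)/m\le\sigma/2+o(\sigma).
\end{equation}

\emph{Step 3: a sum of dilates of $Z$ retains almost nothing of $V$.}
Apply \eqref{eq:defect} to $Z^q$ and $\Sigma$. Both $Z^q/\Sigma$ and $Z^\circ$ have
vanishing slope. So \eqref{eq:lower} and \eqref{eq:tight} give
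$I_\Sigma(Z^q)=o(\sigma)$.

Let $Z_{ij}$, for $i,j\in\Z_q$, be independent copies of $Z$, with joint side
information $\Omega$. Put
\[
S=\sum_{i,j}Z_{ij},\qquad A=\sum_{i,j}i\,Z_{ij},\qquad B=\sum_{i,j}j\,Z_{ij}.
\]
These are well defined because $qG=0$. By definition, $I_\Sigma(Z^q)$ is the
mutual information between the column sums and the row sums of this array, given
$(S,\Omega)$. Hence $I(A;B|S,\Omega)=o(\sigma)$. The maps $(i,j)\mapsto(i,i+j)$
and $(i,j)\mapsto(j,i+j)$ permute $\Z_q^2$, and the entries are i.i.d. So
$I(A;A+B|S,\Omega)$ and $I(B;A+B|S,\Omega)$ have the same value.

Let $\omega$ range over the values of $(\Omega,S,A+B)$, and let $A_\omega$ be the
conditional law of $A$. By \eqref{eq:BSG} and the PFR theorem, there are subgroups
$L_\omega$ such that $\epsilon_\omega=d[A_\omega;U_{L_\omega}]$ satisfies
$\E\,\epsilon_\omega=o(\sigma)$. The quantity $2\epsilon_\omega$ is the sum of the
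two nonnegative terms
\[
D(A_\omega)-D(A_\omega+U_{L_\omega})\qquad\text{and}\qquad
\ell(L_\omega)-D(A_\omega+U_{L_\omega}).
\]
In particular $\ell(L_\omega)\le D(A_\omega)+2\epsilon_\omega$. For a fresh copy of
$V$, inequality \eqref{eq:KV} now gives
\[
D(V+A_\omega)\le D(V+A_\omega+U_{L_\omega})+2\epsilon_\omega
\le D(V/L_\omega)+2\epsilon_\omega\le\mu(V)D(A_\omega)+4\epsilon_\omega .
\]
The triple $(A,A+B,S)$ is the image of the array under a surjective homomorphism
onto $G^3$, as the entries $(0,0)$, $(1,0)$ and $(0,1)$ show. Thus
$\E D(A_\omega)\le q^2D(Z)=O(\sigma)$. Regard $A$ as a noise with side information
$\Omega$. Since conditioning reduces entropy,
\begin{equation}\label{eq:small}
D(V+A)\le\E D(V+A_\omega)=o(\sigma).
\end{equation}

\emph{Step 4: the same sum retains half of $V$.}
Write $Z$ as $X$ with side information $\mathbf W_m$, and let $(V,T)$ be a fresh
copy. For $a\in\Z_q$, the dilate $aZ$ satisfies
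\[
D(V)-D(V+aZ)=I(X;aX+V,T\mid\mathbf W_m)\le\frac{I(X;\mathbf W_m)}{m}=\frac{D(Z)}{m}.
\]
To see the inequality, note that $\mathbf W_m$ contains $m$ observations of the
form $aX+V$. All observations are conditionally independent given $X$. So each of
these $m$ observations contributes to the chain rule for $I(X;\mathbf W_m)$ at
least as much as the fresh one adds at the end. By \eqref{eq:KV} and
\eqref{eq:sublinear},
\[
D(V)-D(V+A)\le\sum_{i,j}\big(D(V)-D(V+iZ)\big)\le\sigma/2+o(\sigma).
\]
This contradicts \eqref{eq:small}. Hence $\theta=0$, and the lemma follows.

\section{Proof of Proposition~\ref{pr:key}}\label{ap:key}

A \emph{cost} is a bounded, continuous, concave, nondecreasing function $c$ on
$[0,\infty)$ with $c(0)=0$. It can be written as
$c(b)=\int\min\{b,u\}\,d\nu(u)$ for a positive measure $\nu$ on $(0,\infty)$. For a
noise $Z$ define
\[
J_c(Z)=\int_0^{\log|G|}c(b_Z(t))\,dt,\qquad
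F_u(Z)=\min_{L\le G}\big[D(Z_L)+u\,\ell(L)\big].
\]
Proposition~\ref{pr:profile} and \eqref{eq:chain} give
$F_u(Z)=\int_0^{\log|G|}\min\{b_Z(t),u\}\,dt$. Hence
$J_c(Z)=\int F_u(Z)\,d\nu(u)$. This representation has three consequences.

\begin{enumerate}
\item[(a)] $J_c$ is continuous on the laws on $G$. Indeed, each $F_u$ is continuous
and at most $\min\{1,u\}\log|G|$, which is $\nu$-integrable.
\item[(b)] If $Z$ has side information $T$, then $\E_tJ_c(Z|T=t)\le J_c(Z)$.
Indeed, an average of minima is at most the minimum of the averages.
\item[(c)] Suppose that some chain and some $w_1\ge\dots\ge w_r\ge0$ satisfy
$D(Z_{L_k})\le\sum_{j>k}n_jw_j$ for all $k$. Then $J_c(Z)\le\sum_jn_jc(w_j)$.
Indeed, restricting the minimum to the chain gives
$F_u(Z)\le\sum_jn_j\min\{w_j,u\}$.
\end{enumerate}

Call a nondecreasing function $\tau:[0,1]\to[0,1]$ \emph{admissible} if
$D(Q+Q)\le\tau(\mu(Q))\log|G|$ for every noise $Q$ on every group $G$.

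\begin{lemma}\label{le:criterion}
Let $\tau$ be admissible and let $0<\delta\le1$. Let $c$ and $\tilde c$ be costs
such that $c=1$ on $[\delta,\infty)$, $\tilde c\le2$, and
\[
c(b)+c(\tau(b))\le\tilde c(b)\quad(0\le b\le1),\qquad
\tilde c(2b)<2c(b)\quad(0<b<\delta).
\]
Then $D(V+Z)\le\Gamma_V(J_c(Z))$ for all noises $V,Z$.
\end{lemma}

\begin{IEEEproof}
First let $Q$ be any law, with chain $(L_j,b_j)$. By \eqref{eq:tail} and
admissibility, $D((Q+Q)_{L_k})\le\sum_{j>k}n_j\tau(b_j)$. So (c) gives
$J_c(Q+Q)\le\sum_jn_jc(\tau(b_j))$, and therefore
\begin{equation}\label{eq:meet}
J_c(Q)+J_c(Q+Q)\le J_{\tilde c}(Q).
\end{equation}

Fix $V$ and $\lambda>0$. By (a), the functional $\Phi(Z)=D(V+Z)-\lambda J_c(Z)$
attains its maximum over laws on $G$. Let $Z$ be a maximizer, and now let
$(L_j,b_j)$ be a chain of $Z$. Let $Z^+$ be the noise $Z_1$ with side information
$Z_1-Z_2$, whose conditional laws are the $Z_s$ of Lemma~\ref{le:doubling}. Fix a
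subgroup $L$ and write $\bar Z_i=Z_i\bmod L$. Then
\[
H(Z_1|Z_1-Z_2,\bar Z_1)
=H(Z_1,Z_2|\bar Z_1,\bar Z_2)-H(Z_1-Z_2|\bar Z_1,\bar Z_2)
\ge2H(Z_1|\bar Z_1)-\log|L|.
\]
That is, $D((Z^+)_L)\le2D(Z_L)$. By \eqref{eq:meet}, (b), and (c) with $w_j=2b_j$,
\[
\E_s\big[J_c(Z_s)+J_c(Z_s+Z_s)\big]\le J_{\tilde c}(Z^+)
\le\sum_jn_j\tilde c(2b_j)\le2J_c(Z).
\]
The last inequality is strict if some $b_j$ lies in $(0,\delta)$. In that case
Lemma~\ref{le:doubling} gives $\E_s[\Phi(Z_s)+\Phi(Z_s+Z_s)]>2\Phi(Z)$, which
contradicts maximality.

Hence there is an index $i\ge0$ with $b_j\ge\delta$ for $j\le i$ and $b_j=0$ for
$j>i$. Put $L=L_i$. Then $J_c(Z)=\ell(L)$ and $D(Z_L)=0$. By \eqref{eq:chain},
\eqref{eq:fibring} and data processing,
\[
D(V+Z)\le D(V/L)+D(Z_L)=D(V/L).
\]
So $\max\Phi\le\max_L[D(V/L)-\lambda\ell(L)]$. In other words, every law $Z$
satisfies
\[
D(V+Z)\le\max_L\big[D(V/L)-\lambda\ell(L)\big]+\lambda J_c(Z).
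\]
By (b), this also holds for noises with side information. The infimum of the right
side over $\lambda>0$ is $\Gamma_V(J_c(Z))$, because $\Gamma_V$ is the least
concave nondecreasing majorant of the points $(\ell(L),D(V/L))$.
\end{IEEEproof}

\emph{First pass.}
Take $\delta_0$ from Lemma~\ref{le:decay} with $\epsilon=1/9$, and put
$\delta=\delta_0/9$. The function $\tau$ that equals $b/9$ on $[0,\delta_0]$ and
$b$ on $(\delta_0,1]$ is admissible. Let
\[
c(b)=\min\big\{1,\sqrt{b/\delta}\big\},\qquad
\tilde c(b)=\min\big\{2,\tfrac43\sqrt{b/\delta}\big\}.
\]
We have $c(\tau(b))\le\frac13\sqrt{b/\delta}$ for all $b\in[0,1]$; for $b>\delta_0$
the right side exceeds $1$. Also $\frac43\sqrt2<2$. So Lemma~\ref{le:criterion}
applies. Taking both noises equal to $Q$ gives
\[
D(Q+Q)\le\mu(Q)J_c(Q)\le\mu(Q)^{3/2}\delta^{-1/2}\log|G|.
\]
Thus $\tau_1(b)=\min\{1,b^{3/2}\delta^{-1/2}\}$ is admissible.

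\emph{Second pass.}
Let $\phi(x)=3x-2x^{3/2}$ on $[0,1]$, and $\phi(x)=1$ for $x\ge1$. This is a cost,
and $\phi(x)\le3x$. Put $\kappa=1600/\delta$ and
\[
\tilde\phi(x)=\tfrac9{10}\phi(x)+\tfrac3{10}x,\qquad
c(b)=\phi(\kappa b),\qquad\tilde c(b)=\min\{2,\tilde\phi(\kappa b)\}.
\]
We check the hypotheses of Lemma~\ref{le:criterion} for $\tau_1$ and the threshold
$1/\kappa$. Write $x=\kappa b$.

First, $c(\tau_1(b))\le\min\{1,\frac3{40}x^{3/2}\}$. The difference
$\tilde\phi-\phi$ equals $\frac15x^{3/2}$ for $x\le1$, and it is at least $x/5$ for
$x\ge1$. Now $\frac3{40}x^{3/2}\le x/5$ for $x\le5$, and $1\le x/5$ for $x\ge5$.
Hence $c+c\circ\tau_1\le\tilde c$.

Second, for $0<x\le\frac12$,
\[
\tilde\phi(2x)=6x-\tfrac95(2x)^{3/2}<6x-4x^{3/2}=2\phi(x).
\]
For $\frac12\le x<1$,
\[
\tilde\phi(2x)\le\tilde\phi(2)=\tfrac32<3-\sqrt2=2\phi(\tfrac12)\le2\phi(x).
\]

So Lemma~\ref{le:criterion} applies. Since $c(b)\le3\kappa b$, we have
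$J_c(Z)\le3\kappa D(Z)$. This proves Proposition~\ref{pr:key} with $K_q=3\kappa$.

\section{Proofs of the Theorems and Corollaries}\label{ap:theorems}

\emph{Theorem~\ref{th:main}.}
The first inequality is trivial. The second follows from
Propositions~\ref{pr:dictionary} and~\ref{pr:key}. The third holds because $\Rl$
is concave and vanishes at $0$.

\emph{Theorems~\ref{th:universal} and~\ref{th:combining}.}
Let $(L_j,b_j)$ be a chain of $Z$, and put $p_j=\min\{1,K_qb_j\}$, with $p_0=1$ and
$p_{r+1}=0$. Let $V$ be any noise, and form the $V^{(j)}$ along this same chain.
Proposition~\ref{pr:key}, with the roles of the two noises exchanged, gives
\[
D(V^{(j)}+Z^{(j)})\le\Gamma_{Z^{(j)}}\big(K_qD(V^{(j)})\big)\le K_qb_jD(V^{(j)}).
\]
The left side is also at most $D(V^{(j)})$. Let $\rL=L_j$ with probability
$p_j-p_{j+1}$, for $0\le j\le r$. By \eqref{eq:tail} and \eqref{eq:chain},
\[
D(V+Z)\le\sum_{j=1}^rp_jD(V^{(j)})=\E D(V/\rL),\qquad
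\E\,\ell(\rL)=\sum_{j=1}^rp_jn_j\le K_qD(Z).
\]
The law of $\rL$ does not depend on $V$. With Proposition~\ref{pr:dictionary}, this
is Theorem~\ref{th:universal}. Moreover, by Proposition~\ref{pr:profile},
\[
\E D(V/\rL)\le\E\,\Gamma_V(\ell(\rL))=\int_0^{\log|G|}b_V(t)\Pr\{\ell(\rL)>t\}\,dt .
\]
Since $\Pr\{\ell(\rL)>t\}=\min\{1,K_qb_Z(t)\}$, Theorem~\ref{th:combining} follows.

\emph{Corollary~\ref{co:double}.}
We have $I(X\bmod L;Y\bmod L)=\ell(L)-H(N\bmod L)=I(Y;X\bmod L)$. So the lower
bound is attained by applying the same quotient maps at both terminals, time-shared
over the block. For the upper bound, put $W_i=(f,X_1,\dots,X_{i-1})$, which is an
encoder of $X_i$. The usual single-letterization gives
\[
I(f;g)\le\sum_iI(W_i;Y_i),\qquad\sum_iI(W_i;X_i)\le kC .
\]
Now apply Theorem~\ref{th:main} and the concavity of $\Rl$.

\emph{Corollary~\ref{co:irreducible}.}
Put $\gamma(L)=D(N/L)-\mu(N)\ell(L)\le0$. Submodularity of entropy gives
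\[
\gamma(L\cap L')+\gamma(L+L')\ge\gamma(L)+\gamma(L').
\]
So the subspaces with $\gamma=0$ are closed under intersection. The smallest of
them is invariant, and it is proper by the definition of $\mu$. By irreducibility
it is the zero subspace. Hence $\mu(N)=\rho$ and $\Rl(C)=\rho\min\{C,\log|G|\}$.
Theorem~\ref{th:main} completes the proof.

\begin{thebibliography}{99}
\bibitem{Tishby} N. Tishby, F. C. Pereira, and W. Bialek, ``The information
bottleneck method,'' in \emph{Proc. 37th Allerton Conf.}, 1999.
\bibitem{WW} H. S. Witsenhausen and A. D. Wyner, ``A conditional entropy bound for
a pair of discrete random variables,'' \emph{IEEE Trans. Inf. Theory}, vol.~21,
1975.
\bibitem{AC} R. Ahlswede and I. Csisz\'ar, ``Hypothesis testing with communication
constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, 1986.
\bibitem{WZ} A. D. Wyner and J. Ziv, ``A theorem on the entropy of certain binary
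sequences and applications: Part I,'' \emph{IEEE Trans. Inf. Theory}, vol.~19,
1973.
\bibitem{SSZ} I. Sutskover, S. Shamai, and J. Ziv, ``Extremes of information
combining,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
\bibitem{Wits} H. S. Witsenhausen, ``Entropy inequalities for discrete channels,''
\emph{IEEE Trans. Inf. Theory}, vol.~20, 1974.
\bibitem{GP} Y. Gu and Y. Polyanskiy, ``Non-linear log-Sobolev inequalities for the
Potts semigroup and applications to reconstruction problems,'' \emph{Commun. Math.
Phys.}, 2023.
\bibitem{DS} M. Dikshtein and S. Shamai, ``A class of nonbinary symmetric
information bottleneck problems,'' arXiv preprint, Oct. 2021.
\bibitem{Christ} M. Christ, ``The optimal constants in H\"older--Brascamp--Lieb
inequalities for discrete Abelian groups,'' arXiv:1307.8442.
\bibitem{JA} V. Jog and V. Anantharam, ``The entropy power inequality and Mrs.
Gerber's lemma for abelian groups of order $2^n$,'' arXiv:1207.6355.
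\bibitem{Sam} A. Samorodnitsky, ``On the entropy of a noisy function,'' \emph{IEEE
Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{GGMT1} W. T. Gowers, B. Green, F. Manners, and T. Tao, ``On a conjecture
of Marton,'' \emph{Ann. of Math.}, vol.~201, 2025; arXiv:2311.05762.
\bibitem{GGMT2} W. T. Gowers, B. Green, F. Manners, and T. Tao, ``Marton's
conjecture in abelian groups with bounded torsion,'' arXiv:2404.02244.
\bibitem{CZ} A. Cohen and D. Zakharov, ``Moderate-doubling sets in $\F_2^n$
intersect subspaces,'' arXiv:2512.19884.
\bibitem{Park} J. Park, ``Dimension-free exponential entropy quotients over
$\F_2$,'' arXiv:2610.38525.
\bibitem{KV} V. A. Kaimanovich and A. M. Vershik, ``Random walks on discrete
groups: boundary and entropy,'' \emph{Ann. Probab.}, vol.~11, 1983.
\bibitem{HN} G. Harder and M. S. Narasimhan, ``On the cohomology groups of moduli
spaces of vector bundles on curves,'' \emph{Math. Ann.}, vol.~212, 1975.
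\bibitem{PPM} G. Pichler, P. Piantanida, and G. Matz, ``Distributed
information-theoretic clustering,'' \emph{Inf. Inference}, vol.~11, 2022.
\bibitem{Arikan} E. Ar{\i}kan, ``Channel polarization: A method for constructing
capacity-achieving codes for symmetric binary-input memoryless channels,''
\emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.
\bibitem{Tao} T. Tao, ``Sumset and inverse sumset theory for Shannon entropy,''
\emph{Combin. Probab. Comput.}, vol.~19, 2010.
\end{thebibliography}
\end{document}
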